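\documentclass[10pt,prl,twocolumn,aps]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Stable jammed states of the perceptron with arbitrary exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what stability alone implies for the gaps and forces of the non-convex spherical perceptron, calling a jammed state stable if it is optimal in a ball of macroscopic radius. We prove two results that hold with high probability in the thermodynamic limit. 1) Every stable state with negative margin bounded away from zero has singular gaps: their number per variable, counted with an exponential cutoff at scale $r$, is at least of order $r\sqrt{\log(1/r)}$. 2) This order is optimal, and the forces can be chosen freely. Given a bounded force density with compact support and mean one, at large enough constraint density there are stable isostatic states with that force law and with any small-gap law of finite entropy that exceeds the bound by a large constant factor. Every pair of gap and force exponents $0<\gamma<1$, $\theta\ge0$ occurs in this way. The stability bound $\gamma\ge1/(2+\theta)$ can therefore fail for the limiting distributions of stable states. We prove a version of it in which near-contacts may carry load.
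\end{abstract}

\maketitle

\paragraph{Introduction --}
A jammed packing has many small gaps and few weak forces. Their densities behave as $g(r)\sim r^{-\gamma}$ and $P(F)\sim F^\theta$. Wyart argued that the two facts are linked \cite{W12}: opening a weak contact improves the packing unless a small gap closes first, and this requires
\begin{equation}
\gamma\ge \frac1{2+\theta}.
\label{wyart}
\end{equation}
Saturation of such bounds is the basis of the theory of marginal stability \cite{LDW13,MW15}. The exponents of infinite dimensional hard spheres, $\gamma\approx0.41269$ and $\theta\approx0.42311$, saturate (\ref{wyart}) \cite{CKPUZ14}.

Franz and Parisi \cite{FP} found the same exponents in the spherical perceptron with negative margin. They adapted Wyart's argument to this model, and their simulations indicated that the exponents also describe jammed states out of equilibrium. The equilibrium theory has since advanced considerably. The replica solution was developed in \cite{FPSUZ}, and Parisi and Zamponi derived equality in (\ref{wyart}) from its scaling equations \cite{PZ26}. A recent computer-assisted preprint obtains the equilibrium exponents, with equality, from the microscopic Gaussian model at margin $-1$ \cite{OAI26}.

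The argument for (\ref{wyart}) has a wider scope than these results, since it does not refer to how the state was prepared. It is also heuristic: it estimates the smallest gap and the weakest force from the limiting distributions. One may therefore ask which distributions a stable state can really have.

The closest rigorous work concerns the Sherrington-Kirkpatrick model, which has atypical local optima with a hard gap in their local fields \cite{MSS,DGZ,HS25}. Those states lie well inside the region allowed by the stability argument. For the perceptron we find that a singularity of the gaps is unavoidable, that it can be as weak as $\sqrt{\log(1/r)}$, and that at large constraint density stable states exist on \emph{both} sides of (\ref{wyart}). Complete proofs are in the Supplementary material (SM).

\paragraph{The perceptron --}
Fix $\alpha>1$ and let $M=\lfloor\alpha N\rfloor$. The rows $\xi^1,\dots,\xi^M$ of the matrix $\Xi$ are independent and uniform on the sphere of radius $\sqrt N$ in $\R^N$. The margin and the gaps of a unit vector $x$ are
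\begin{equation}
\kappa(x)=\min_\mu \xi^\mu\cdot x,\qquad r_\mu=\xi^\mu\cdot x-\kappa(x).
\end{equation}
This is the model of \cite{FP}, with $x$ divided by $\sqrt N$. A \emph{jammed state} is a local maximum of $\kappa$ on the sphere with $\kappa<0$. It is \emph{$\delta$-stable} if $\kappa(x')\le\kappa(x)$ for all unit $x'$ with $|x'-x|\le\delta$. For fixed $\delta$ this includes stability against opening an extensive number of contacts at once.

Almost surely the rows are in general position: any $N$ are linearly independent and any $N+1$ are affinely independent. Every jammed state is then isostatic, with exactly $N$ contacts $r_\mu=0$. Indeed there cannot be more. If there were fewer, one could lengthen $x$ orthogonally to all of them, and normalising would raise the margin. By Farkas' lemma there are forces $F_\mu\ge0$, supported on the contacts, such that
\begin{equation}
\sum_\mu F_\mu\xi^\mu\ \text{ is parallel to }x,\qquad \sum_\mu F_\mu=N.
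\label{balance}
\end{equation}
They are unique by linear independence. The force law of $x$ is the empirical law of these $N$ numbers. We count the positive gaps with a sharp or an exponential cutoff:
\begin{align}
\Gamma_x(r)&=\frac1N\#\{\mu:0<r_\mu\le r\},\\
L_x(\delta)&=\frac1N\sum_{\mu:\,r_\mu>0}e^{-r_\mu/\delta}.
\end{align}
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\paragraph{A lower bound on the gaps --}
The first result applies to all stable states at once, however they are selected.

\begin{theorem}\label{thm:lower}
Fix $\alpha>1$ and $\omega>0$. W.h.p., for every $\delta\le1$, every $\delta$-stable jammed state with $\omega\le|\kappa|\delta\le e^{-8}$ satisfies
\begin{equation}
L_x(\delta)\ge10^{-3}\,|\kappa|\delta\,\sqrt{\log\frac1{|\kappa|\delta}}\,.
\label{lower}
\end{equation}
\end{theorem}

Consider a sequence of $\rho$-stable states with $\rho$ fixed, $\kappa\to-h<0$ and $\Gamma_x\to\Gamma$. Since $L_x(\delta)=\int_0^\infty\Gamma_x(\delta s)e^{-s}ds$, we get
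\begin{equation}
\limsup_{r\to0}\frac{\Gamma(r)}{r\sqrt{\log(1/r)}}\ge10^{-3}h .
\end{equation}
In particular the limit cannot have a bounded gap density. The regular gaps that \cite{FP} finds in convex problems are excluded here by non-convexity and stability, with no assumption on replica symmetry breaking.

The proof tests stability with a displacement that is rewarded for its length and penalised for distributing the opening unevenly among the contacts. If there are too few small gaps, a soft mode always lets this displacement grow. The use of a spectral estimate valid at all points follows Subag \cite{Subag}, and the freezing of tight constraints follows Lovett and Meka \cite{LM}. The logarithm comes from taking an entropy as the penalty.

\paragraph{Stable states with prescribed distributions --}
Our main result shows that, at large $\alpha$, stability implies very little beyond (\ref{lower}). Let $\varphi$ be the standard Gaussian density, and define $h=h(\alpha)>0$ by $\alpha\varphi(h)=h$.

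\begin{theorem}\label{thm:example}
For every $K\ge2$ there is $\alpha_0$, and for every $\alpha\ge\alpha_0$ there is $C_*$, with the following property. Let $P$ be a probability density on $[0,K]$ with mean one and $P\le K$. Let $g\ge0$ satisfy $\int_0^1g\log(e+g)<\infty$ and, for all small $r$,
\begin{equation}
\Gamma(r):=\int_0^rg\ \ge\ C_*\,r\sqrt{\log(1/r)} .
\label{hyp}
\end{equation}
Then there are $\rho,r_0>0$ such that, for every $\tau>0$, w.h.p.\ there is a $\rho$-stable jammed state $x$ with
\begin{enumerate}
\item $|\kappa(x)+h|\le\tau$;
\item $|\Gamma_x(r)-\Gamma(r)|\le\tau$ for all $0<r\le r_0$;
\item force law within distance $\tau$ of $P$ in the Wasserstein metric $W_1$.
\end{enumerate}
\end{theorem}

The radius $\rho$ does not depend on $\tau$. Letting $\tau\to0$ slowly, we obtain $\rho$-stable states whose limiting force density is $P$ and whose limiting gap density near zero is $g$. The hypotheses do not couple $P$ and $g$. There are two main consequences.

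First, the choice $g(r)=C_*\sqrt{\log(1/r)}$ shows that Theorem~\ref{thm:lower} is optimal at these $\alpha$, up to a factor independent of $\delta$.

Second, take any $0<\gamma<1$ and $\theta\ge0$, and set $g(r)=r^{-\gamma}$ and $P(F)\propto F^\theta$ on $[0,\frac{\theta+2}{\theta+1}]$. The theorem applies with $K=\theta+2$. Hence (\ref{wyart}) can be violated, it can be strict, and it can be saturated with exponents other than those of hard spheres. For large $\alpha$ all three behaviours occur in the same sample.

The mechanism uses two nearly balanced force vectors. One of them, $\hat F$, has no weak forces, and it makes the state stable against macroscopic displacements. It needs, however, a vanishing fraction of constraints that are kept very slightly open. The load at the optimum is therefore carried by the other vector $F$, whose law we choose. A still smaller number of extra near-contacts holds the state in place below the scale at which $\hat F$ takes over. Neither small population appears in the limiting gap law, so the smallest gaps cannot be estimated from $\gamma$.

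We show that this structure occurs in a typical sample by a second moment computation followed by concentration, a scheme that goes back to Frieze \cite{Frieze}. Weighted second moments were used for the negative perceptron in \cite{MZZ}. Here we must count forces as well as positions, and their positivity correlates different states. We remove this correlation by first conditioning on a positive combination of the patterns that nearly vanishes, in the spirit of \cite{Bolt,DS}.

\paragraph{What remains of the stability bound --}
The hidden vector $\hat F$ has a counterpart in every state covered by Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:wyart}
There is an absolute constant $C$ such that the following holds w.h.p.\ for all $x$ and $\delta$ as in Theorem~\ref{thm:lower}. Put $L=L_x(\delta)$. There is $F^\delta\in[0,\infty)^M$ that satisfies (\ref{balance}) exactly, with
\begin{align}
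&\sum_\mu F^\delta_\mu r_\mu\le|\kappa|\delta^2N,\label{load}\\
&\#\Big\{\mu:\ r_\mu=0,\ F^\delta_\mu<\frac{|\kappa|\delta}{CL}\Big\}\le CLN .\label{weak}
\end{align}
\end{theorem}

By (\ref{load}), the mean gap weighted by $F^\delta$ is only of order $\delta^2$. If $L$ is of order $\delta^{1-\gamma}$, then (\ref{weak}) says that a fraction $O(\delta^{1-\gamma})$ of the contacts carry less than a constant times $\delta^\gamma$. For a force law with exponent $\theta$ this fraction would be of order $\delta^{\gamma(1+\theta)}$. The comparison gives $\gamma(1+\theta)\ge1-\gamma$, which is (\ref{wyart}). Wyart's scaling thus holds for a suitable redistribution of the load. Theorem~\ref{thm:example} shows that the redistribution cannot be omitted.

\paragraph{Conclusions --}
In the non-convex perceptron, macroscopic stability forces at least $r\sqrt{\log(1/r)}$ gaps per variable at scale $r$, up to a constant. At large constraint density this order is attained, and stability imposes no relation between the exponents $0<\gamma<1$ and $\theta\ge0$ of the limiting distributions. Universal exponents, and even the inequality between them, must then come from the way states are selected. This is consistent with the equilibrium results \cite{PZ26,OAI26}. Our proof is one of existence, and we do not claim that any efficient protocol finds these states. We leave open whether Theorem~\ref{thm:example} extends to all $\alpha>2$.

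\clearpage
\onecolumngrid
\section{Supplementary material}

\paragraph{Notation and tools --}
We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $\|\cdot\|$ for the operator norm. The orthogonal projector on a subspace $E$, or on the span of a vector or of the columns of a matrix, is $\Pi_E$, and $\Pi_E^\perp=1-\Pi_E$. Scalars are added to vectors coordinatewise. We obtain $\Xi$ by normalising the rows of a standard Gaussian matrix $G$. W.h.p.\ all the normalising factors are $1+o(1)$, so $\|\Xi-G\|=o(\sqrt N)$.

Besides standard Gaussian estimates (concentration, hypercontractivity and bounds on extreme singular values) we use two results.

\emph{The Marchenko-Pastur theorem} \cite{MP}. Let $H=N^{-1}\sum_\mu d_\mu y_\mu y_\mu^T$, where the $y_\mu$ are independent standard Gaussian vectors in $\R^n$ and the $d_\mu\ge0$ are uniformly bounded. Suppose that $n/N\to\bar n>0$ and that $N^{-1}\sum_\mu\delta_{d_\mu}$ converges to a finite nonzero measure $\nu$. Then the eigenvalue counting measure of $H$, divided by $N$, converges in probability to a deterministic measure. Its Stieltjes transform $s=\lim N^{-1}{\rm tr}(H-\lambda)^{-1}$ satisfies, for ${\rm Im}\,\lambda>0$,
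\begin{equation}
\lambda=\int\frac{t}{1+ts}\,\nu(dt)-\frac{\bar n}{s}.
\label{MP}
\end{equation}

\emph{Gordon's inequality} \cite{Gordon}. Let $W\in\R^{m\times n}$, $w\in\R^m$ and $w'\in\R^n$ be independent and standard Gaussian. Let $\mathcal D$ be a compact set of pairs $(u,z)\in\R^n\times\R^m$. For every $t$,
\begin{equation}
\Prob\Big(\min_{\mathcal D}|Wu-z|\le t\Big)\le2\,\Prob\Big(\min_{\mathcal D}\big\{\big||u|w-z\big|-w'\cdot u\big\}\le t\Big).
\label{gordon}
\end{equation}

\paragraph{Soft modes --}
For a set $Z$ of frozen rows and weights $d_\mu\ge0$ on the other rows, put
\[
\Theta(s)=|Z|+\sum_{\mu\notin Z}\frac{sd_\mu}{1+sd_\mu}-N .
\]

\begin{lemma}\label{lem:soft}
Fix $\omega\in(0,1)$. W.h.p., for all $Z$ with $|Z|\le(1-\omega)N$, all weights $d_\mu\le1/\omega$ and all $u_1,u_2\in\R^N$, there is a unit vector $e$, orthogonal to $u_1$, $u_2$ and the rows in $Z$, such that
\[
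\sum_{\mu\notin Z}d_\mu(\xi^\mu\cdot e)^2\le\sup_{s>0}\frac{\Theta(s)}{s}+\omega N .
\]
\end{lemma}

\emph{Proof.} Round the weights up to multiples of $\omega/(4\alpha)$. The left side does not decrease, and $\Theta(s)/s$ increases by at most $\omega N/4$. There remain $e^{O(N)}$ pairs $(Z,d)$. Fix one, and put $\lambda_*=\sup_s\Theta(s)/(sN)$, which is nonnegative and bounded. Let $H$ be the form $N^{-1}\sum_{\mu\notin Z}d_\mu(Ge)_\mu^2$ on the common kernel of the rows in $Z$. Given those rows, $H$ is as in the Marchenko-Pastur theorem, with $n=N-|Z|$. It suffices to show that $H$ has three eigenvalues at most $\lambda_*+\omega/2$, except with probability $e^{-cN^2}$.

Let $\chi$ equal one below $\lambda_*+\omega/4$, vanish above $\lambda_*+\omega/2$, and be linear in between. By the Hoffman-Wielandt inequality for singular values, ${\rm tr}\,\chi(H)$ is an $O(1)$-Lipschitz function of the Gaussian entries, as in \cite{GZ}. So it is enough to prove $\E\,{\rm tr}\,\chi(H)\ge cN$ uniformly in $(Z,d)$.

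Suppose this fails along a sequence. Pass to a subsequence on which $n/N$, the distribution of the weights and $\lambda_*$ converge, the last to $\bar\lambda$. The limiting spectral measure has no mass below $\bar\lambda+\omega/4$. By continuity (\ref{MP}) holds at $\lambda=\bar\lambda+\omega/8$, with a real $s>0$. But its right side equals $\lim\Theta(s)/(sN)\le\bar\lambda$, a contradiction. \done

\paragraph{The lower bound --}
Theorems~\ref{thm:lower} and \ref{thm:wyart} both follow from a statement about polytopes.

\begin{lemma}\label{lem:poly}
Fix $\omega\in(0,1)$. W.h.p.\ the following holds for all unit $x$, all $t\in[0,\infty)^M$, all sets $I$ of $N$ rows and all $0<b\le e^{-8}$. If every $v\perp x$ with $\Xi v+t\ge0$ has $|v|<1$, and if $m:=\sum_I\min(t_\mu,b)\ge\omega N$, then
\[
\sum_{\mu\notin I}e^{-t_\mu}\ge\frac m{48}\sqrt{\log(1/b)} .
\]
\end{lemma}

\emph{Proof.} Decreasing $t$ shrinks the polytope, so we may assume $t_\mu\le b$ on $I$. Put $\ell=\log(1/b)\ge8$, $\beta=\ell^{-1/2}$ and $\Lambda=m\sqrt\ell/24\ge\omega N/9$. Suppose that $\sum_{\mu\notin I}e^{-t_\mu}\le\Lambda/2$. Writing $z=\Xi v+t$, minimise
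\[
\Psi(v)=\beta\sum_{\mu\in I}z_\mu\log\frac{z_\mu}{t_\mu}+\sum_{\mu\notin I}e^{-z_\mu}-\Lambda|v|^2
\]
over the $v\perp x$ with $z\ge0$ and $\sum_Iz_\mu=m$. For rows of $I$ with $t_\mu=0$ we impose $z_\mu=0$ and omit the term. The domain is compact, contains $0$ and lies in the unit ball. At a minimiser $\Psi(v)\le\Psi(0)\le\Lambda/2$. The first sum is nonnegative by Jensen's inequality, so
\begin{equation}
\sum_Iz_\mu\log\frac{z_\mu}{t_\mu}\le\frac{3\Lambda}{2\beta}=\frac{m\ell}{16},\qquad\sum_{\mu\notin I}e^{-z_\mu}\le\frac{3\Lambda}2 .
\label{budget}
\end{equation}
A row of $I$ with $z_\mu>\beta$ has $\log(z_\mu/t_\mu)\ge\ell/2$, and every row has $z_\mu\log(z_\mu/t_\mu)\ge-t_\mu/e$. Hence the rows with $z_\mu>\beta$ carry at most $m/8+2m/(e\ell)\le m/4$ of the total $\sum_Iz_\mu=m$.

Let $Z$ consist of the rows in $I$ with $z_\mu\le m/(4N)$ and the rows outside $I$ with $z_\mu=0$. The rows of $I\setminus Z$ with $z_\mu\le\beta$ then carry at least $m/2$. For $\mu\notin Z$, let $d_\mu=\beta/z_\mu$ in $I$ and $d_\mu=e^{-z_\mu}$ outside $I$. These weights are at most $4/\omega$. If a unit vector $e$ is orthogonal to $x$, to $\sum_I\xi^\mu$ and to the rows in $Z$, then small displacements along $\pm e$ stay in the domain. Minimality gives
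\begin{equation}
\sum_{\mu\notin Z}d_\mu(\xi^\mu\cdot e)^2\ge2\Lambda .
\label{second}
\end{equation}
On the other hand, by (\ref{budget}),
\[
\Theta(s)\le-\sum_{I\setminus Z}\frac{z_\mu}{z_\mu+s\beta}+\frac{3\Lambda}2\max(1,s).
\]
For $s\le1$ the sum is at least $m/(4\beta)=6\Lambda$, so $\Theta(s)\le-4\Lambda$. In particular $|Z|\le N-4\Lambda$, and $\sup_s\Theta(s)/s\le3\Lambda/2$. Lemma~\ref{lem:soft}, applied with $\omega/20$, now contradicts (\ref{second}). \done

\medskip
\emph{Proof of Theorem~\ref{thm:lower}.} Let $I$ be the set of contacts, and put
\[
a=|\kappa|\delta/16,\qquad z(v)=\Xi v+4r/\delta+a,\qquad\mathcal K=\{v\perp x:\ z(v)\ge0\}.
\]
Suppose that $\mathcal K$ contains a unit vector $v$, and let $\delta'=\delta/4$. The unit vector $(x+\delta'v)/\sqrt{1+\delta'^2}$ is within $\delta$ of $x$. Its margin is at least $\kappa(1+\delta'^2/4)/\sqrt{1+\delta'^2}>\kappa$, contrary to stability. Since $\mathcal K$ is convex and contains $0$, it lies in the open unit ball. Apply Lemma~\ref{lem:poly} with $\omega/16$, $t=z(0)$ and $b=a$. It gives $L_x(\delta)\ge a\sqrt{\log(1/a)}/48$, which implies (\ref{lower}). \done

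\medskip
\emph{Proof of Theorem~\ref{thm:wyart}.} For $v\in\mathcal K$ put $t=(z(0)+z(v))/4\ge r/\delta$. If $u\perp x$ and $\Xi u+t\ge0$, then $v/2+2u\in\mathcal K$, so $|u|<1$. Lemma~\ref{lem:poly} with $b=e^{-8}$ shows that $\sum_I\min(t_\mu,e^{-8})\le\max(\omega,48L)N$. By Theorem~\ref{thm:lower}, $\omega\le10^3L$. Thus, with an absolute constant $C_1$,
\[
\max_{v\in\mathcal K}\ \sum_I\min(z_\mu(v),1)\le C_1LN .
\]
This is a linear program. By duality there is $\sigma\in[0,\infty)^M$ with $\Pi_x^\perp\Xi^T\sigma=0$ and
\[
\sum_I(1-\sigma_\mu)_++\sum_\mu\sigma_\mu(4r_\mu/\delta+a)\le C_1LN .
\]
The entries of $a\sigma/(C_1L)$ sum to at most $N$. Add a nonnegative multiple of the contact forces to make the sum $N$, and call the result $F^\delta$. Then (\ref{balance}) holds and $F^\delta\cdot r\le a\delta N/4$, which gives (\ref{load}). At most $2C_1LN$ contacts have $\sigma_\mu<1/2$, which gives (\ref{weak}) with $C=32C_1$. \done

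\paragraph{Reduction of Theorem~\ref{thm:example} --}
The rest of the SM proves Theorem~\ref{thm:example}. Choose $r_0\le1/(2h)$ with $\int_0^{r_0}g\log(e+g)\le1$. We shall choose $\rho\le r_0/2$ independently of $\tau$. After that we choose a small $\zeta>0$ and set
\[
\eta=\zeta^6,\qquad\epsilon=\zeta^{16}.
\]
The limit $N\to\infty$ is taken with all of these fixed.

Call an $M\times N$ matrix $\Xi$ \emph{regular} if its rows are in general position, $\|\Xi\|\le3\sqrt M$, and
\begin{equation}
\sqrt N\,|v|\le C_0\big(\|v\|_1+|\Xi^Tv|\big)\qquad\text{for all }v\in\R^M.
\label{kashin}
\end{equation}
For a suitable $C_0=C_0(\alpha)$ the pattern matrix is regular w.h.p. Indeed, for small $c=c(\alpha)$, a union bound gives $|\Xi^Tv|\ge\sqrt N|v|/2$ for all $v$ with at most $\lceil cN\rceil$ nonzero entries. A general $v$ is the sum of its $\lceil cN\rceil$ largest entries and a remainder of norm at most $\|v\|_1/\sqrt{cN}$, and (\ref{kashin}) follows. Comparing support functions, (\ref{kashin}) is equivalent to a Kashin-type decomposition (cf.\ \cite{LV}):
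\begin{equation}
\text{every }e\in\R^M\text{ can be written }e=e'+\Xi u\text{ with }\|e'\|_\infty,\,|u|\le C_0|e|/\sqrt N .
\label{repair}
\end{equation}

Let $\mathfrak B$ be the set of regular matrices that have no jammed state with the properties required in Theorem~\ref{thm:example}. We shall prove, for the distance in operator norm, that
\begin{equation}
\Prob\big({\rm dist}(G,\mathfrak B)\ge\epsilon\sqrt N\big)\ge N^{-6}.
\label{goal}
\end{equation}
This distance is a 1-Lipschitz function of the entries of $G$. By (\ref{goal}) and Gaussian concentration, it exceeds $\epsilon\sqrt N/2$ w.h.p. The pattern matrix is w.h.p.\ regular and within $o(\sqrt N)$ of $G$. So (\ref{goal}) implies the theorem.

\paragraph{A positive self-stress --}
For large $\alpha$, w.h.p.
\[
\|G\|\le2\sqrt M,\qquad|G^T\one|\le M/4,\qquad\|Gv\|_1\ge M|v|/2\quad\text{for all }v.
\]
For the last bound, symmetrisation and contraction give $\E\min_{|v|=1}\|Gv\|_1\ge\sqrt{2/\pi}\,M-2\sqrt{MN}$, and the minimum is $\sqrt M$-Lipschitz. On this event the function
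\[
m\mapsto\sum_\mu\big[\tfrac12\log\cosh(Gm)_\mu-(Gm)_\mu\big]
\]
is at least $-M$, vanishes at $0$, and has a $2M$-Lipschitz gradient. Run gradient descent from $m_0=0$:
\[
f_j=1-\tfrac12\tanh(Gm_j),\qquad m_{j+1}=m_j+G^Tf_j/(2M).
\]
Step $j$ lowers the function by at least $|G^Tf_j|^2/(4M)$. Hence, for a fixed $k=k(\alpha,\epsilon)$, some $f=f_j$ with $j<k$ has $|G^Tf|\le\epsilon N$. We take the first one. Its entries lie in $[\frac12,\frac32]$.

Condition on the vectors $Gm_j$ and $G^Tf_j$ for $j<k$. Let $U$ and $V$ be the spans of these $f_j$ and $m_j$ respectively. Each query is determined by the preceding answers, so the conditional law of $G$ is that of
\begin{equation}
G=R+\Pi_U^\perp W\Pi_V^\perp .
\label{cond}
\end{equation}
Here $W$ is standard Gaussian, and $R=G-\Pi_U^\perp G\Pi_V^\perp$ is known and has rank at most $2k$. Put $p=Nf/\sum_\mu f_\mu\in U$. W.h.p.\ the revealed data satisfy
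\begin{equation}
\|R\|\le4\sqrt M,\quad\|Rv\|_1\ge\frac M2|v|\ \ (v\in V),\quad|R^Tp|\le\epsilon N,\quad\frac1{4\alpha}\le p_\mu\le\frac4\alpha,\quad\sum_\mu p_\mu=N.
\label{data}
\end{equation}
We fix such data. All later estimates are uniform in them. Note that $G^Tp=R^Tp$, and that $Gv=Rv$ for $v\in V$, whatever $W$ is.

\paragraph{The planted ensemble --}
Independently for each row, draw a \emph{label} consisting of a type, a gap $r_\mu$ and two forces $F_\mu,\hat F_\mu$. Given the type, the three numbers are independent. Three of the types are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
type&probability&$r_\mu$&$F_\mu$&$\hat F_\mu$\\ \hline
$A$&$(1+\zeta)p_\mu$&uniform on $[0,\epsilon]$&density $P$&uniform on $[1,2]$\\
$B$&$\sqrt\zeta\,p_\mu$&uniform on $[\eta,2\eta]$&$0$&uniform on $[1,2]$\\
$S$&$\Gamma(r_0)p_\mu$&density $\propto g(r-\eta)$ on $[\eta,\eta+r_0]$&$0$&$0$
\end{tabular}
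\end{center}
We use $A,B,S$ also for the sets of rows of each type. Put $y_\mu=r_\mu-h$. For these types $y_\mu$ lies in the \emph{window} $[-h,-h+1/h]$. The remaining rows form the \emph{bulk}. They have zero forces, and $y_\mu$ has the sub-probability density
\[
\varphi(y)\big(1+u_\mu+u'_\mu\,y\,\one_{|y|\le1}\big)\qquad\text{on }y>-h+1/h .
\]
We choose $u_\mu$ to make the total probability one, and $u'_\mu$ to make $\E y_\mu=0$. Since $\varphi(h)=h/\alpha$, both the window and the omitted Gaussian tail have mass $O(1/\alpha)$ and first moment $O(h/\alpha)$. Thus $u_\mu=O(1/\alpha)$ and $u'_\mu=O(h/\alpha)$, and the density is positive for large $\alpha$.

Let $X$ be the $M\times2$ matrix with columns $F-\E F$ and $\hat F-\E\hat F$, and let $X_\mu\in\R^2$ be its rows. Both $\E F$ and $\E\hat F$ are bounded multiples of $p$. Independently draw a uniform unit vector $x$ and a standard Gaussian matrix $W_0$. The planted law $\mathbb Q$ is the law of
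\begin{equation}
W=yx^T+\big(1-(1-\epsilon)\Pi_X\big)W_0\Pi_x^\perp .
\label{planted}
\end{equation}

\paragraph{The second moment --}
We now compare $\mathbb Q$ with the standard Gaussian law.

\begin{lemma}\label{lem:moment}
If $\alpha\ge\alpha_0(K)$ and $\zeta$ is small enough, then any event whose $\mathbb Q$-probability tends to one has standard Gaussian probability at least $N^{-5}$ for large $N$.
\end{lemma}

\emph{Proof.} In this proof $c,C$ depend only on $K$, and $o(1/\alpha)$ refers to $\alpha\to\infty$, uniformly in the row and in $g,P,\zeta$. By the law of large numbers, the labels w.h.p.\ belong to the event $\mathcal T$ on which
\[
N+2\le|A|\le(1+2\zeta)N,\quad|B|\le2\sqrt\zeta N,\quad\sum_S\log\big(e+g(r_\mu-\eta)\big)\le2N,\quad X^TX\succeq cN .
\]
The last condition uses that $P\le K$ bounds the variance of $P$ from below. On $\mathcal T$ we also have $|X|^2\le CN$. Let $\mathcal L$ be the density, relative to the Gaussian law, of the part of $\mathbb Q$ that comes from $\mathcal T$. By the Cauchy-Schwarz inequality it suffices to show $\E\mathcal L^2=O(N^4)$.

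Take two independent copies of $x$ and of the labels, and mark the second by primes. The overlap $q=x\cdot x'$ has density at most $\sqrt N(1-q^2)^{(N-3)/2}$. In an orthonormal basis of $x^\perp$, the columns of (\ref{planted}) are independent with covariance $1-(1-\epsilon^2)\Pi_X$. Each has likelihood ratio at most $\epsilon^{-2}$. In each copy we use this bound for the one column lying in the plane of $x$ and $x'$. For each of the other $N-2$ columns, the Gaussian mean of the product of the two likelihood ratios is $\det(1-(1-\epsilon^2)^2\Pi_X\Pi_{X'})^{-1/2}$. Therefore
\begin{equation}
\E\mathcal L^2\le\epsilon^{-4}\,\E\Big[\one_{\mathcal T}\one_{\mathcal T'}\,\Delta^{-(N-2)/2}\prod_\mu\mathcal M_q(y_\mu,y'_\mu)\Big],\qquad\Delta=\det(1-\Pi_X\Pi_{X'}).
\label{pair}
\end{equation}
Here $\mathcal M_q$ is the Mehler kernel, the density of a standard Gaussian pair with correlation $q$ relative to an independent pair.

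\emph{Step 1: a crude bound for the forces.} Condition on the first copy and on the types and gaps of the second. Averaging over the remaining forces, we claim that
\begin{equation}
\E\big[\one_{\mathcal T'}\Delta^{-(N-2)/2}\big]\le C^N .
\label{crude}
\end{equation}
We have $\Delta=d_1^2d_2^2/\det(X'^TX')\ge c\,d_1^2d_2^2/N^2$. Here $d_i$ is the distance from the $i$th column of $X'$ to the span of $X$ and the preceding column of $X'$, if any. Restricting to $N+2$ coordinates in $A'$ can only decrease $d_i$. On these coordinates, given the preceding column, the $i$th column has density at most $K^{N+2}$ on a cube of side $K$. The part of this cube within $t\sqrt N$ of a three-dimensional subspace has volume at most $C^Nt^{N-1}$. Thus $\Prob(d_i\le t\sqrt N)\le C^Nt^{N-1}$, and $\E(d_i/\sqrt N)^{-(N-2)}\le C^N$. Integrating first the second column and then the first proves (\ref{crude}).

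\emph{Step 2: large overlaps.} Put $s=\sqrt{1-q^2}$. Give each row of the second copy a weight $T_\mu\ge1$, equal to
\[
\min\{1/\epsilon,\,1+1/(hs)\}\ \text{ on }A',\qquad1/\eta\ \text{ on }B',\qquad e+g(r'_\mu-\eta)\ \text{ on }S',\qquad1\ \text{ in the bulk}.
\]
For small $\zeta$ we have $\epsilon^{-2\zeta}\eta^{-2\sqrt\zeta}\le e$. So on $\mathcal T'$,
\[
\prod_\mu T_\mu\le C^N\epsilon^{-3}\big(1+1/(hs)\big)^{N-3}.
\]
In the window $\varphi\ge h/\alpha$. The types $A,B,S$ therefore have densities, relative to $\varphi$, at most $C/(\epsilon h)$, $C/(\eta h)$ and $Cg(r-\eta)/h$. For fixed $y$, the function $\mathcal M_q(y,y')\varphi(y')$ is a probability density in $y'$ bounded by $1/s$. It gives mass at most $\min(1,\epsilon/s)$ to the support of type $A$. It follows that, for every $y$, the window contributes at most $C$ to the mean of $\mathcal M_q(y,y'_\mu)/T_\mu$ over the second label.

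We now average over both labels of the row. Pairs with both labels in the window contribute at most $C/\alpha$. So do mixed pairs, because the bulk density relative to $\varphi$ is at most $2$. Pairs in the bulk contribute at most $(1+u_\mu)^2+u_\mu'^2\le1+C/\alpha$, by Cauchy-Schwarz. Hence $\E[\mathcal M_q/T_\mu]\le1+C/\alpha$, and the product over the rows is at most $C^N$. With (\ref{crude}) and the density of $q$, the contribution of overlap $q$ to the expectation in (\ref{pair}) is at most
\[
\epsilon^{-3}C^N(s+1/h)^{N-3}\,dq .
\]
Choose $q_0=q_0(K)<1$ close to one, and then $\alpha$ large. The total contribution of $|q|>q_0$ then tends to zero.

\emph{Step 3: one row at overlap $|q|\le q_0$.} For a bounded function $\psi$ of one label, put $\psi_j=\E[\psi\,{\rm He}_j(y)]$, with ${\rm He}_j$ the orthonormal Hermite polynomials. Mehler's formula reads $\E[\mathcal M_q\psi\tilde\psi']=\sum_jq^j\psi_j\tilde\psi_j$. Write $\|\psi\|_*^2=\sum_jq_0^j\psi_j^2$. For $y,y'$ in the window,
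\[
\mathcal M_{q_0}(y,y')\le C\exp\frac{q_0h^2}{1+q_0}=o(\alpha),
\]
since $\alpha=\sqrt{2\pi}\,he^{h^2/2}$. Thus $\|\one_{\rm window}\|_*^2=o(1/\alpha)$.

The law of $y_\mu$ differs from the Gaussian law by three terms: the window, the omitted tail, and a term whose density relative to $\varphi$ is $O(h/\alpha)$. The Hermite coefficients $c_j$ of each satisfy $\sum_jq_0^jc_j^2=o(1/\alpha)$. For the tail this follows from hypercontractivity, which bounds the sum by $(C/\alpha)^{2/(1+q_0)}$. Since $\E y_\mu=0$, the term $j=1$ vanishes, and so
\[
\E\mathcal M_q\le1+q^2\,o(1/\alpha).
\]
Next put $\chi_\mu=\one_{\rm window}+1/\alpha$. Then $|X_\mu|\le C\chi_\mu$ and $\E[\mathcal M_q\chi_\mu\chi'_\mu]\le\|\chi_\mu\|_*^2=o(1/\alpha)$. As $\mathcal M_{q_0}\ge0$, each component of $X_\mu$ has $\|\cdot\|_*^2=o(1/\alpha)$. Since $\E X_\mu=0$, it follows that $|\E[\mathcal M_qX_\mu X_\mu'^T]|\le|q|\,o(1/\alpha)$. Expanding the exponentials, we obtain
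\begin{equation}
\E\big[\mathcal M_qe^{X_\mu^TtX'_\mu}\big]\le1+(q^2+|t|^2)\,o(1/\alpha),\qquad\E\big[\mathcal M_qe^{\lambda\chi_\mu\chi'_\mu}\big]\le1+o(1/\alpha),
\label{row}
\end{equation}
for $2\times2$ matrices $t$ with $|t|\le C$ and for any fixed $\lambda=\lambda(K)$.

\emph{Step 4: summing over the rows.} Let $\Omega=X^TX'$. On $\mathcal T\cap\mathcal T'$ the squared cosines of the principal angles between $X$ and $X'$ sum to at most $C|\Omega|^2/N^2$. So if $|\Omega|\le c_1N$ with $c_1=c_1(K)$ small, then for some $C_1=C_1(K)$,
\[
\Delta^{-N/2}\le e^{C_1|\Omega|^2/N}\le2\sum_t\exp\Big(\sum_\mu X_\mu^TtX'_\mu-\frac{N|t|^2}{4C_1}\Big).
\]
The sum runs over the $O(N^4)$ matrices $t$ with entries in $N^{-1}\mathbb Z$ and $|t|\le C$; the inequality follows by taking $t$ nearest to $2C_1\Omega/N$. Multiply a term by $\prod_\mu\mathcal M_q$ and average over the labels. By (\ref{row}) the result is at most $e^{Nq^2/4}$ when $\alpha$ is large. Its integral against the density of $q$ is $O(1)$, so this case contributes $O(N^4)$.

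If $|\Omega|>c_1N$, then $\sum_\mu\chi_\mu\chi'_\mu>cN$. This last event depends only on the types, so (\ref{crude}) applies. By Markov's inequality and (\ref{row}), the contribution is at most $C^Ne^{-\lambda cN}(1+o(1/\alpha))^M$. It tends to zero if we take $\lambda=\lambda(K)$ large and then $\alpha$ large. \done

\paragraph{Typical planted samples --}
From now on $W$ is given by (\ref{planted}) and $G$ by (\ref{cond}). By Lemma~\ref{lem:moment}, (\ref{goal}) follows once we prove the following statement.
\begin{quote}
W.h.p., every regular $\Xi$ with $\|\Xi-G\|<\epsilon\sqrt N$ has a jammed state as in Theorem~\ref{thm:example}.
\end{quote}
The constants $c,C$ may now depend on $\alpha$ and $K$, but not on $g$, $\rho$, $\tau$, $\zeta$ or $k$. We record three facts.

First, w.h.p.\ $|y|$, $\|W_0\|$, $\|W\|$ and $\|G\|$ are at most $C\sqrt N$. The vector $y$ and the columns of $X$ have independent centred entries of bounded variance. Their projections on a fixed subspace of bounded dimension are therefore $O(1)$ in probability, and the projections of $x$ are $O(N^{-1/2})$. We apply this to $U$, $V$ and the ranges of $R$ and $R^T$. We also have $Wx=y$, $W^TX=xy^TX+\epsilon\,\Pi_x^\perp W_0^TX$ and $|G^Tp|\le\epsilon N$. Substituting in (\ref{cond}) gives, w.h.p.,
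\begin{equation}
|Gx-y|=o(\sqrt N),\qquad|\Pi_x^\perp G^TF|+|\Pi_x^\perp G^T\hat F|\le C\epsilon N .
\label{approx}
\end{equation}

Second, let $\mathcal A_0=U+{\rm range}\,R$, which has dimension at most $3k$. For a sufficiently large constant $C$ put
\[
\mathcal A=\{a_0+tF+\hat t\hat F:\ a_0\in\mathcal A_0,\ |a_0|\le C\sqrt N,\ |t|,|\hat t|\le C\}.
\]
This set will contain all the low rank corrections. In particular $\Pi_Xz$ has this form whenever $|z|=O(\sqrt N)$, because $X^TX\succeq cN$ and $p\in U$.

Third, let $J$ be a set of rows, each included according to its own label with probability $\pi p_\mu$. Then w.h.p.
\begin{equation}
|J\cap Y|=\pi\sum_{\mu\in Y}p_\mu+o(N)\qquad\text{for all sets }Y=\{\mu:|a_{0,\mu}|>s\},\ a_0\in\mathcal A_0,\ s\in\R .
\label{sample}
\end{equation}
Indeed, $Y$ is determined by the signs of $2M$ linear forms in at most $3k+1$ variables. There are thus polynomially many such sets, and Hoeffding's inequality applies to each.

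\paragraph{Stability --}
Let $\Xi$ be regular with $\|\Xi-G\|<\epsilon\sqrt N$. Apply (\ref{repair}) to $e=\Xi x-y$ and normalise $x-u$. This gives a unit vector within $C\epsilon$ of $x$ whose margin is at least $-h-C\epsilon$. Let $x^*$ maximise the margin of $\Xi$ on the cap $|x^*-x|\le2\rho$. Then $\bar r:=\Xi x^*+h+C\epsilon\ge0$. Write
\[
x^*=\sqrt{1-\delta^2}\,x+\delta v,\qquad v\perp x,\quad|v|=1,\quad0\le\delta\le2\rho .
\]
We show that w.h.p.\ $\delta<\zeta^8$, simultaneously for all such $\Xi$.

\emph{Step 1: constraints on $v$.} Suppose that $\delta\ge\zeta^8$, so that $\epsilon\le\delta^2$. By (\ref{approx}),
\begin{equation}
Gv=(\bar r-r)/\delta+e,\qquad|e|\le C\delta\sqrt N .
\label{move}
\end{equation}
Take the scalar product with $F$. Using (\ref{approx}) and $F\cdot r\le C\epsilon N$, we get $F\cdot\bar r\le C\delta^2N$. If $\delta\ge\zeta^3$, then $\eta\le\delta^2$, and in the same way $\hat F\cdot\bar r\le C\delta^2N$. We distinguish two cases.
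\begin{enumerate}
\item[(i)] $\zeta^8\le\delta<\zeta^3$. Put $I=\{\mu\in A:F_\mu\ge\zeta/(4K)\}$, $S_0=\emptyset$ and $b=C\zeta^2$. Since $P\le K$, w.h.p.\ $|I|\ge(1+\zeta/2)N$.
\item[(ii)] $\bar\delta\le\delta<2\bar\delta$ for one of the finitely many values $\bar\delta=2^j\zeta^3\le2\rho$, $j\ge0$. Put $I=A$, $S_0=\{\mu\in S:r_\mu\le\eta+\bar\delta\}$ and $b=C\bar\delta$. W.h.p.\ $|I|\ge N$ and $|S_0|=\Gamma(\bar\delta)N+o(N)$.
\end{enumerate}
Use the bound on $F\cdot\bar r$ in case (i) and the bound on $\hat F\cdot\bar r$ in case (ii). In both cases (\ref{move}) gives
\begin{equation}
\|(Gv)_I\|_1\le bN,\qquad Gv\ge-2+e\ \text{ on }S_0,\qquad|e|\le b\sqrt N .
\label{cone}
\end{equation}
We take $\rho$ and $\zeta$ small enough that $b$ is below a small constant and (\ref{hyp}) holds up to $2\rho$.

\emph{Step 2: removing the conditioning.} Let $v_0\in V$ be a unit vector. By (\ref{data}) and Cauchy-Schwarz, $Gv_0=Rv_0$ has at least $M/256$ entries of modulus above $1/4$. By (\ref{sample}), at least $cN$ of them lie in $I$, so $\|(Gv_0)_I\|_1\ge cN$. With (\ref{cone}) this gives
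\[
c|\Pi_Vv|\le b+C|\Pi_V^\perp v|.
\]
Also $x\cdot\Pi_V^\perp v=-\Pi_Vx\cdot v=o(1)$. Hence $v'=\Pi_x^\perp\Pi_V^\perp v$ has norm at least $c$. By (\ref{cond}) and (\ref{planted}), the unit vector $u=v'/|v'|$ satisfies $W_0u=Gv/|v'|-a+o(\sqrt N)$ for some $a\in\mathcal A$. So, on the coordinates $I\cup S_0$, the vector $W_0u$ is within $Cb\sqrt N$ of the compact set
\[
D=\{z-a:\ a\in\mathcal A,\ |z|\le C\sqrt N,\ \|z_I\|_1\le CbN,\ z\ge-C\text{ on }S_0\}.
\]
This set depends on the labels and on the case, but not on $W_0$ or $\Xi$. Let $w$ be a standard Gaussian vector indexed by $I\cup S_0$. By (\ref{gordon}), no such $u$ exists w.h.p., provided that w.h.p.
\begin{equation}
{\rm dist}(w,D)^2\ge(1+Cb)N
\label{need}
\end{equation}
with a sufficiently large $C$.

\emph{Step 3: the distance to $D$.} Put $\lambda=2\sqrt{\log(1/b)}$ and $H(s)=\min_z\{(s-z)^2+2\lambda|z|\}$. Then
\[
{\rm dist}(w,D)^2\ge\min_{a\in\mathcal A}\Big[\sum_IH(w_\mu+a_\mu)+\sum_{S_0}\min\{1,(w_\mu+a_\mu+C)_-^2\}\Big]-C\lambda bN .
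\]
The bracket is $O(\lambda\sqrt N)$-Lipschitz in $w+a$. The set $\mathcal A$ has bounded dimension and diameter $O(\sqrt N)$. Concentration and a finite net therefore let us replace the bracket by its mean over $w$, uniformly in $a$, with an error $o(N)$.

The function $H$ is even, convex and equal to $s^2$ for $|s|\le\lambda$. Thus
\[
\E H(w_\mu+a_\mu)\ge\E H(w_\mu)\ge1-Ce^{-\lambda^2/4}=1-Cb .
\]
On $S_0$ we have $a=a_0$. Since $|a_0|^2\le CN$, (\ref{sample}) shows that $|a_\mu|$ is bounded by a constant on at least $|S_0|/2-o(N)$ rows of $S_0$. Each of these contributes at least $c$ to the mean. Altogether,
\[
{\rm dist}(w,D)^2\ge|I|+c|S_0|-Cb\sqrt{\log(1/b)}\,N-o(N).
\]
In case (i) this implies (\ref{need}) for small $\zeta$. In case (ii) it implies (\ref{need}) by (\ref{hyp}), once $C_*=C_*(\alpha,K)$ is large enough. This proves that $\delta<\zeta^8$.

\paragraph{The margin and the gaps --}
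We now have $|x^*-x|\le2\zeta^8\le\rho$, so $x^*$ maximises the margin within distance $\rho$ of itself. Also $|\Xi x^*-y|\le C\zeta^8\sqrt N$. Averaging over $A$ gives $\kappa(x^*)\le-h+C\zeta^8$, and we already know that $\kappa(x^*)\ge-h-C\epsilon$. Thus $x^*$ is a $\rho$-stable jammed state with property 1.

Its gaps $r^*$ satisfy $|r^*-r|\le C\zeta^8\sqrt N$. Hence
\begin{equation}
|r^*_\mu-r_\mu|<\eta\qquad\text{for all but }C\zeta^4N\text{ rows}.
\label{close}
\end{equation}
The state has exactly $N$ contacts. The law of large numbers for the labels then gives, uniformly for $0<s\le r_0$,
\[
\Gamma\big((s-2\eta)_+\big)-C\sqrt\zeta\le\Gamma_{x^*}(s)\le\Gamma(s)+C\sqrt\zeta .
\]
Since $\Gamma$ is uniformly continuous, property 2 holds for small $\zeta$.

\paragraph{The forces --}
Let $F^*$ be the forces of $x^*$. It remains to prove that $\|F^*-F\|_1<\tau N/2$. This implies property 3 for small $\zeta$. Indeed, the averages $N^{-1}\sum_\mu\psi(F^*_\mu)$ and $N^{-1}\sum_\mu\psi(F_\mu)$ then differ by at most $\tau/2$ for every 1-Lipschitz $\psi$ with $\psi(0)=0$, and the second tends to $(1+\zeta)\int\psi P$ uniformly in $\psi$.

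\emph{Step 1: reduction to a Gaussian vector.} We have $\Xi^TF^*=\kappa(x^*)Nx^*$. So $|F^*|\le C\sqrt N$ by (\ref{kashin}), and $|\Pi_x^\perp G^TF^*|\le C\zeta^8N$. Every row outside $A$ has $r_\mu\ge\eta$, so by (\ref{close}) at most $C\zeta^4N$ of them are contacts of $x^*$. Let $\Pi$ project on the orthogonal complement of $x$, $V$ and the range of $R^T$. By (\ref{cond}) and (\ref{planted}),
\[
\Pi G^TF^*=\Pi W_0^T\big(1-(1-\epsilon)\Pi_X\big)\Pi_U^\perp F^*=\Pi W_0^T(F^*-a),\qquad a\in\mathcal A .
\]
Let $D'$ be the set of vectors $z=\Phi-a$ with $a\in\mathcal A$, where $\Phi$ has at most $C\zeta^4N$ nonzero entries outside $A$ and
\[
\Phi\ge0,\qquad\|\Phi\|_1=N,\qquad|\Phi|\le C\sqrt N,\qquad\|\Phi-F\|_1\ge\tau N/2 .
\]
This set is compact and does not depend on $W_0$ or $\Xi$. We must show that w.h.p.\ $|\Pi W_0^Tz|>C\zeta^8N$ on $D'$. The projector $\Pi$ has rank $N-O(k)$. By (\ref{gordon}), applied to $\Pi W_0^T$ and the pairs $(z,0)$, it suffices to show that w.h.p.
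\begin{equation}
\sqrt N|z|-w\cdot z\ge\zeta N\qquad\text{for all }z\in D',
\label{rigid}
\end{equation}
where $w$ is standard Gaussian in $\R^M$.

\emph{Step 2: the form of a violating vector.} Suppose that $z=\Phi-a$ violates (\ref{rigid}), and let $E$ be the support of $\Phi$ outside $A$. W.h.p.\ the following three bounds hold, uniformly in $E$ and in $a\in\mathcal A$:
\[
|w_E|\le C\zeta^2\sqrt{N\log(1/\zeta)},\qquad w_{A^c}\cdot a_{A^c}=o(N),\qquad\sqrt N\le|w_A|\le(1+\zeta)\sqrt N .
\]
The first is a union bound, and the second holds because $\mathcal A$ has bounded dimension. Hence $w\cdot z\le w_A\cdot z_A+\zeta N$. Let $\hat w=w\one_A/|w_A|$. Since $|z|\le C\sqrt N$, we obtain $|z|\le(\hat w\cdot z)_++C\zeta\sqrt N$, and so
\[
|z-(\hat w\cdot z)_+\hat w|^2=|z|^2-(\hat w\cdot z)_+^2\le C\zeta N .
\]
In other words,
\begin{equation}
\Phi=a_0+tF+\hat t\hat F+s\,w\one_A+e,\qquad s\ge0,\quad|t|\le C,\quad|e|^2\le C\zeta N .
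\label{form}
\end{equation}

\emph{Step 3: only the term $tF$ survives.} Call a row exceptional if it lies in $E$, or $|e_\mu|>\zeta^{1/8}$, or it lies in $Y=\{\mu:|a_{0,\mu}|>\zeta^{1/8}\}$. The first two conditions hold for at most $C\zeta^{3/4}N$ rows. Outside $A\cup B\cup E$, (\ref{form}) reads $a_0=-e$, so $|Y\setminus(A\cup B)|\le C\zeta^{3/4}N$. By (\ref{sample}), $|Y\cap(A\cup B)|\le|Y|/2+o(N)$, since $\alpha$ is large. Thus at most $C\zeta^{3/4}N$ rows are exceptional.

The set $B$ has $(\sqrt\zeta+o(1))N$ rows, so one of them is not exceptional. On that row $\Phi_\mu=F_\mu=0$ and $\hat F_\mu\ge1$. By (\ref{form}), $|\hat t|\le2\zeta^{1/8}$.

Define $\lambda_\zeta$ by $\Prob(w_1\le-\lambda_\zeta)=\sqrt\zeta$. W.h.p.\ at least $\sqrt\zeta N$ rows of $A$ have $w_\mu\le-\lambda_\zeta$, so one of them is not exceptional. On that row, $\Phi_\mu\ge0$ and (\ref{form}) give $s\le C/\lambda_\zeta$.

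We now sum (\ref{form}) over the other rows, and use Cauchy-Schwarz on the exceptional ones:
\[
\|\Phi-tF\|_1\le C\big(\zeta^{1/8}+1/\lambda_\zeta\big)N .
\]
Since $\sum_\mu\Phi_\mu=N$ and $\sum_\mu F_\mu=(1+\zeta+o(1))N$, it follows that $|t-1|\le C(\zeta^{1/8}+1/\lambda_\zeta)$. As $\zeta\to0$ we have $\lambda_\zeta\to\infty$. So $\|\Phi-F\|_1<\tau N/2$ for small $\zeta$, contrary to the definition of $D'$. This proves (\ref{rigid}), hence (\ref{goal}) and Theorem~\ref{thm:example}. \done

\end{document}
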